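# On the limits of compact support in an optimal recovery problem with a convex cost

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J30, 41A44, 26D10, 62G07.

*Key words and phrases.* Hölder class, optimal recovery, Fuller problem, compact support, logarithmic integral.

**Abstract**

Leonov showed that the function of least $L_2$-norm in a Hölder class of order $\beta>1$, with value 1 at the origin, has compact support. We replace the square by an arbitrary even, strictly convex $C^1$ cost $r$ with $r(0)=0$. For every $\beta>1$ the support is compact if $\int_0^1\log r(u^\beta)\,du>-\infty$. For $\beta=4$, $\beta=5$ and all real $\beta\ge6$ this condition is also necessary. For $1<\beta<3$ no condition is needed, and the support is bounded uniformly in $r$. On the half-line, such a uniform bound holds for each initial condition if and only if $\beta<3$. An explicit smooth cost shows that the finite-time theorem of Zelikin and Borisov does not extend to chains of three or more integrators.

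## 1. INTRODUCTION

Exact minimax constants over Hölder classes are often values of a deterministic extremal problem. Write $\beta=m+\alpha$, where $m\ge1$ is an integer and $0<\alpha\le1$, and put

$$H=\{g:\ |g(s)-g(u)|\le|s-u|^\alpha\},\qquad \Sigma=\{x:\ x^{(m)}\in H\}.$$

The domain will be clear from the context. By Korostelev (1993) and Donoho (1994), the optimal kernel for estimation in the uniform norm is built from the function of least $L_2$-norm in the Hölder class with $x(0)=1$. For $\beta=2$ this is the trajectory found by Fuller (1960). Leonov (1995) proved that it has compact support for every $\beta>1$. Zelikin (2002) studied the switchings that accumulate at the end of the support in the mean-square Hölder problem.

Leonov's starting point was a theorem of Zelikin and Borisov (1991) on general convex costs. He noted that one of its assumptions fails for integer $\beta\ge3$, and he did without it for the quadratic cost by using homogeneity. We ask how far the conclusion extends without homogeneity.

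A *cost* is an even, strictly convex $C^1$ function $r$ with $r(0)=0$. We consider the problems

$$\int_{-\infty}^{\infty} r(x(t))\,dt\to\inf,\qquad x\in\Sigma,\quad x(0)=1, \tag{1}$$

$$\int_0^{\infty} r(x(t))\,dt\to\inf,\qquad x\in\Sigma,\quad (x(0),\dots,x^{(m)}(0))=Y\ne0. \tag{2}$$

For a solution $x$ put $T=\sup\{t: x(t)\neq0\}$. The relevant condition turns out to be

$$\int_0^1\log r(u^\beta)\,du>-\infty . \tag{3}$$

We prove the following.

(a) For every $\beta>1$, condition (3) implies $T<\infty$ in both problems (Theorem 1).

(b) If $\beta\in\{4,5\}$ or $\beta\ge6$, the solution of (1) has compact support *only if* (3) holds (Theorem 2). No further regularity of the cost is assumed.

(c) If $\beta<3$, then $\sup_rT<\infty$ in (1), and in (2) for each $Y$. If $\beta\ge3$, then $\sup_rT=\infty$ in (2) for some $Y$ (Theorems 3 and 4).

(d) Let $r'(a)=\exp(-a^{-\gamma})$ for $a>0$, and let $\beta\in\{3,4,5\}$ or $\beta\ge 6$. The solution of (1) has compact support exactly when $\beta\gamma<1$ (Theorem 5).

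Section 2 recalls earlier work and collects the tools. Theorems 1–4 are proved in Section 3. Section 4 treats the example (d) and its meaning for optimal control.

## 2. REMARKS ON THE ZELIKIN–BORISOV THEOREM AND HÖLDER CONTINUATIONS

In the form quoted by Leonov (1995), the theorem of Zelikin and Borisov concerns a controllable linear system with scalar control $|u|\le1$. The running cost is strictly convex in the first $k$ coordinates and independent of the others. Its assumption A3 says that at a nonzero state where these $k$ coordinates vanish, no admissible control makes all their derivatives vanish. The conclusion is that optimal trajectories reach the origin in finite time.

For the system $x^{(n)}=u$ with cost $r(x)$, assumption A3 holds when $n=2$ and fails when $n\ge3$. The case $\beta=2$ is therefore known for all costs, and the quadratic cost is known for all $\beta$. Power costs have the same kind of scaling symmetry as the square. They lead to the Kolmogorov-type inequalities surveyed by Magaril-Il'yaev and Tikhomirov (1997). We know of no earlier criterion or counterexample for general costs.

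For $\alpha<1$, two pieces of functions from $H$ need not join into a function from $H$. So we avoid dynamic programming and keep track of the whole past. A *continuation* of a function given on an interval with right end $t$ is an extension to the right that stays in its class, $H$ or $\Sigma$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta$. Comparison with a Taylor polynomial gives a constant $C_0\geq 1$ with this property: if $x\in\Sigma$ and $|x|\le\rho^\beta$ on an interval of length $\rho$, then on that interval

$$|x^{(j)}|\le C_0\rho^{\beta-j},\qquad 0\le j\le m. \tag{4}$$

We use the extremal extensions of McShane (1934).

**LEMMA 1.** *Let $h\in H$ be bounded and given up to time $t$. For $u\ge t$ put*

$$L_t(u)=\sup_{s\le t}\,[h(s)-(u-s)^\alpha],\qquad U_t(u)=\inf_{s\le t}\,[h(s)+(u-s)^\alpha].$$

*These are continuations of $h$, and $g\in H$ on $[t,\infty)$ is a continuation if and only if $L_t\le g\le U_t$. The functions $L_t$ and $-U_t$ are convex and strictly decreasing to $-\infty$. They are strictly convex if $\alpha<1$.*

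*Proof.* The criterion restates the Hölder inequality for pairs $s\le t\le u$. Finite-valued suprema and infima preserve $H$, and $L_t\le h(t)\le U_t$. Since $h$ is bounded, the extrema are attained, and the remaining properties are inherited from $-(u-s)^\alpha$. □

**LEMMA 2.** *Let $y\in\Sigma$ be given up to time $t$, and let $B\ge\max(b,1)$. Suppose that $|y^{(j)}(t)|\le b$ for $j\le m$ and that*

$$|y^{(m)}(s)|\le\max\{B,\tfrac12(t-s)^\alpha\},\qquad s\le t.$$

*Then $y$ has a continuation that vanishes after $t+K$ and is bounded by $CbK^m$ on $[t,t+K]$, where $K=CB^{1/\alpha}\ge1$.*

*Proof.* Multiply the Taylor polynomial of degree $m$ at $t$ by $\chi((u-t)/K)$, where $\chi$ is a fixed smooth cutoff equal to 1 near 0 and to 0 on $[1,\infty)$. On $[t,\infty)$ we then have $|y^{(m)}|\le C_1B$ and $|y^{(m+1)}|\le C_1B/K$. Choose $K$ so that

$$K^\alpha\ge2(C_1+1)B,\qquad C_1B/K\le\alpha(2K)^{\alpha-1}.$$

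It suffices to check pairs $s<u$ with $t\le u\le t+K$. The first inequality handles $s\le t-K$. The second handles $s\ge t$, and for $t-K\le s\le t$ it gives $(t-s)^\alpha+C_1B(u-t)/K\le(u-s)^\alpha$. □

Applied at both ends, Lemma 2 extends any function of class $\Sigma$ on a compact interval to a compactly supported one.

**LEMMA 3.** *Problems (1) and (2) have unique solutions, which tend to zero at infinity. The solution of (1) is even. If $x$ is a solution and $y$ is admissible with finite cost, then*

$$\int r'(x)(y-x)\,dt\ge0. \tag{5}$$

*Proof.* The infimum is finite by Lemma 2. Along a minimizing sequence $\int_0^1|x|$ is bounded, and hence so are the derivatives at 0. The Arzelà–Ascoli theorem and Fatou's lemma give existence. Strict convexity gives uniqueness and evenness.

Jensen's inequality gives $\int_t^{t+1}|x|\to0$. Thus $x'$ is bounded and $x\to0$. Finally, (5) follows by monotone convergence of the difference quotients along $x+\varepsilon(y-x)$. □

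The scaling $x\mapsto\lambda^{-\beta}x(\lambda\,\cdot)$ preserves $\Sigma$ and preserves (5) with a new cost. We use it freely.

## 3. MAIN RESULTS

The argument has four steps.

(A) The tail of $\int xr'(x)$ decays at least geometrically, when time is measured in units of (amplitude)$^{1/\beta}$ (Lemmas 4 and 5, Theorem 1).

(B) For the orders in (b), a comparable tail cannot decay faster (Lemmas 6–8, Theorem 2).

(C) For $\beta<3$, the amplitude cannot stay nearly constant for long (Theorem 3).

(D) For $\beta\ge3$, there is a periodic motion that cannot be stopped without exceeding its amplitude (Lemma 9, Theorem 4).

Let $x$ solve (1) or (2), and put

$$h=x^{(m)},\qquad w=r'(x),\qquad \rho(t)=\max_{s\ge t}|x(s)|^{1/\beta},\qquad F(t)=\int_t^\infty xw\,ds .$$

The function $F$ is finite by (5) and Lemma 2. By (4), for $0<\eta<1$,

$$|x|\ge\eta\rho(t)^\beta\ \text{ on a subinterval of }[t,\infty)\text{ of length }c(1-\eta)\rho(t). \tag{6}$$

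Call $t\in[0,T)$ *regular* if

$$|h(s)|\le\max\{2C_0\rho(t)^\alpha,\tfrac12(t-s)^\alpha\}\quad\text{for all } s\le t.$$

The point 0 is regular. Let $\rho_j=2^{-j}\rho(0)$, and let $\tau_j$ be the first $t\ge0$ with $\rho(t)=\rho_j$. Then $\tau_j\uparrow T$.

**LEMMA 4.** *There are intervals $I_j\subset[\tau_j,\tau_{j+1})$ of regular points, possibly empty, such that $T\le C\rho_0+\sum_j|I_j|$.*

*Proof.* Suppose that $s$ violates the regularity of $t$. By (4), $\rho(s)>2\rho(t)$ and $t-s<C\rho(s)$. Choose $i\ge1$ with $\rho_i<\rho(s)\le\rho_{i-1}$. Then $s<\tau_i\le t$, so $t\in[\tau_i,\tau_i+2C\rho_i)$. These intervals have total length $2C\rho_0$. Removing them from $[\tau_j,\tau_{j+1})$ leaves an interval $I_j$. □

The next lemma uses the hole-filling device of Widman (1971).

**LEMMA 5.** *There are $K$ and $\theta<1$, depending only on $\beta$, such that $F(t+K\rho(t))\le\theta F(t)$ at every regular $t$.*

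*Proof.* Scale so that $\rho(t)=1$, and take $K$ from Lemma 2 with $B=2C_0$. Let $a=\max_{[t,t+K]}|x|$. By (4), Lemma 2 applies with $b=C_0a^{\alpha/\beta}$, and (5) gives

$$F(t)\le Ca^{\alpha/\beta}\int_t^{t+K}|w| . \tag{7}$$

By (6), $F(t)\ge c\,r'(1/2)$, so (7) forces $a\ge c$. Hence $|x|\ge a/2$ on a part of $[t,t+K]$ of measure at least $c$. As $r'$ is increasing,

$$\int_t^{t+K}|w|\le C\int_t^{t+K}xw .$$

Thus $F(t)\le C[F(t)-F(t+K)]$. □

**THEOREM 1.** *Let $\beta>1$, let $x$ solve (1) or (2), and let $M=\max|x|$. Then*

$$T\le CM^{1/\beta}\int_0^1\log\frac{Mr'(M)}{r(Mu^\beta)}\,du .$$

*In particular, (3) implies $T<\infty$.*

*Proof.* Scale so that $M=1$. By (7), $F(0)\le Cr'(1)$. By (6) and the inequality $xw\ge r(x)$, we have $F(\tau_{j+1})\ge c2^{-j}r(\rho_{j+2}^\beta)$. Iterating Lemma 5 in $I_j$ gives

$$|I_j|\le C2^{-j}\Big(1+\log\frac{F(0)}{F(\tau_{j+1})}\Big)\le C2^{-j}\Big(1+j+\log\frac{r'(1)}{r(\rho_{j+2}^\beta)}\Big).$$

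Sum over $j$ and use Lemma 4. The integrand in the theorem is decreasing and at least $\beta\log(1/u)$, so the integral absorbs all the terms. □

We turn to the lower bound. Until Theorem 2 is proved, assume that $x$ solves (1), that $m\ge2$ and that $T<\infty$. Put

$$\nu=w\,dt-\Big(\int w\Big)\delta_0,\qquad \Phi_k(u)=\int_{(u,\infty)}\frac{(s-u)^{k-1}}{(k-1)!}\,d\nu(s). \tag{8}$$

For any $y\in\Sigma$, apply (5) to a compactly supported extension of $y-y(0)+1$ from $[-T,T]$. This gives $\int(y-x)\,d\nu\ge0$. Hence $\nu$ annihilates the polynomials of degree at most $m$.

It follows that $\Phi_1,\dots,\Phi_{m+1}$ vanish outside $[-T,T]$. Away from the origin, $\Phi_k$ has parity $(-1)^k$, $\Phi_1'=-w$ and $\Phi_{k+1}'=-\Phi_k$. Integration by parts gives

$$\int\Phi_m\,(g-h)\,dt\ge0\qquad\text{for all }g\in H. \tag{9}$$

We need two further observations. First, the zeros of $x$ do not accumulate in $(0,T)$. At such a point $x,\dots,x^{(m)}$ would all vanish, and the continuation by zero would be cheaper. By Rolle's theorem, each $\Phi_k$ also has finitely many zeros in every compact part of $(-T,T)$.

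Second, if $\Phi_1,\dots,\Phi_{m+1}$ are positive at some $u>0$, then there is $p\in(0,u)$ with

$$\Phi_1(p)=0,\qquad x(p)\le0,\qquad \Phi_1,\dots,\Phi_{m+1}>0\ \text{ on }(p,u]. \tag{10}$$

Indeed, as we move left from $u$, the functions $\Phi_2,\dots,\Phi_{m+1}$ grow as long as $\Phi_1>0$. Since $\Phi_3(0)=0$, there is a last zero $p$ of $\Phi_1$ in $(0,u)$, and $-w(p)=\Phi_1'(p)\ge0$.

These facts and the next lemma also hold for $-x$. The lemma is a sign count of Budan–Fourier type; compare the discrete Lyapunov function of Mallet-Paret and Smith (1990).

**LEMMA 6.** *Let $0<u<T$. Suppose that $\Phi_1(u),\dots,\Phi_m(u)$ and $x'(u)$ are positive, that none of $x(u),\dots,x^{(m)}(u)$ is zero, and that $h$ is strictly decreasing near $u$. Then the sequence $x'(u),\dots,x^{(m)}(u)$ has at most one sign change.*

*Proof.* Let $N$ be its number of sign changes, and let $S(f)$ count the sign changes of $f$ on $[-u,u]$. For even or odd $f$ with $f(u)\ne0$, Rolle's argument gives $S(f')\ge S(f)-1$. If $f(u)f'(u)<0$, each endpoint adds one sign change, so $S(f')\ge S(f)+1$. The same holds for $\Phi_1$, whose derivative $-\nu$ has at most $S(x)+2$ sign changes.

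If $x(u)>0$, then $S(x)+2\ge S(\Phi_1)+1$ and $S(x')\ge S(x)-1$. If $x(u)<0$, then $S(x)+2\ge S(\Phi_1)-1$ and $S(x')\ge S(x)+1$. In both cases $S(x')\ge S(\Phi_1)-2$. Also

$$S(\Phi_1)\ge S(\Phi_m)+m-1,\qquad S(h)\ge S(x')-(m-1)+2N.$$

Thus $S(h)\ge S(\Phi_m)+2N-2$. Since $S(\Phi_m)$ is finite, it remains to show that $S(h)\le S(\Phi_m)$. We may assume $S(h)\geq1$.

Replacing $h$ by a constant $\kappa$ on one bounded component of $\{h\ne\kappa\}$ keeps it in $H$. By (9), every such component inside $[-u,u]$ contains a point where $\Phi_m(h-\kappa)<0$.

Taking $\kappa=0$, we find a point with $\Phi_mh<0$ in each interior component of $\{h\ne0\}\cap[-u,u]$. The component containing $u$ has such a point too. If $h(u)<0$, take $u$ itself. If $h(u)>0$, use the component of $\{h>h(u)\}$ that ends at $u$. The same holds at $-u$ by parity. Hence $S(h)\le S(\Phi_m)$. □

The next lemma will show that a rise with this sign pattern is followed by a deeper fall.

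**LEMMA 7.** *Let $m\ge3$ and $v\in C^m[0,\infty)$, with $v^{(m)}$ convex and strictly decreasing to $-\infty$. Suppose that $v'>0$ just to the right of 0, and that no negative term precedes a positive one in $v'(0),\dots,v^{(m)}(0)$. Then $v'$ has exactly one positive zero. Scale time so that this zero is 1, and put $R=v(1)-v(0)$.*

*(i) The Taylor polynomial of $v(1+s)$ of degree $m+1$, with the last derivative taken from the left, is $v(1)-Q(s)$, where*

$$Q(s)=\sum_{k=1}^m q_ke_ks^{k+1},\qquad q_k=\frac1{k+1}\binom{m-1}{k-1},\qquad e_1\ge\dots\ge e_m\ge0 .$$

*(ii) We have $R\le e_1/2$, $v(2)\le v(0)$, and $v(1)-v(1-\sigma)\ge\sigma^2R$ for $0\le\sigma\le1$.*

*(iii) For $|s-5/4|\le c$ we have $Q(s)-2q_me_ms^{m+1}\ge0.55e_1$. If $m\ge6$, then also $Q(s)-(s/2)^{m-1}Q(2)\ge0.55e_1$.*

*Proof.* By downward induction on $j$, the function $v^{(j)}$ is positive on $(0,t_j)$ and negative on $(t_j,\infty)$, where $0\le t_m\le\dots\le t_1<\infty$. The induction uses that $v^{(j)}(0)<0$ forces $t_{j+1}=0$. This proves the first assertion, and we take $t_1=1$.

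(i) On $[0,1]$, convexity gives $v^{(m)}(0)-v^{(m)}(t)=m!\int_{(0,1]}\min(t,\tau)\,d\kappa(\tau)$ with a positive measure $\kappa$. Hence

$$v'(t)=\sum_{i=0}^{m-1}c_it^i-\int g_\tau(t)\,d\kappa(\tau),\qquad g_\tau(t)=t^m-(t-\tau)_+^m .$$

The coefficients $c_i$ are first nonnegative and then nonpositive. Their sum is $\int g_\tau(1)\,d\kappa>0$, so all their partial sums are nonnegative. By Abel summation, $v'$ is a nonnegative combination of the functions $t^i(1-t)$, $i\le m-1$, and $g_\tau(1)t^{m-1}-g_\tau(t)$, $\tau<1$.

It suffices to expand each of these at $t=1+s$ in the form $-\sum_ke_k\binom{m-1}{k-1}s^k$ and check the inequalities. The first kind gives $e_k=\binom i{k-1}/\binom{m-1}{k-1}$, which is nonincreasing. The second gives $e_k=m\varphi(k)/k$, where

$$\varphi(k)=1-(1-\tau)^{m-k}-\big(1-(1-\tau)^m\big)(1-k/m).$$

As $\varphi$ is concave and $\varphi(0)=\varphi(m)=0$, these $e_k$ are nonnegative and nonincreasing too.

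(ii) The function $v'$ is increasing before $t_2$ and concave after it. Therefore $v'(t)/(1-t)$ is nondecreasing on $(0,\infty)$. Its value at 1 is $e_1$. Integration gives all three inequalities.

(iii) Both expressions have derivative at most $Ce_1$ in modulus on $[1,2]$. So it suffices to bound them below by $0.59e_1$ at $s=5/4$. The first is at least

$$e_1s^2/2+e_ms^m(q_{m-1}-sq_m)\ge e_1s^2/2,$$

because $q_{m-1}\ge2/3$ and $q_m\le1/4$. The second equals

$$s^{m-1}\sum_kq_ke_k\big(s^{k+2-m}-2^{k+2-m}\big).$$

The term $k=1$ contributes $\frac{25}{32}e_1\big(1-(5/8)^{m-3}\big)\ge0.59e_1$. Only the terms $k=m-1,m$ can be negative. For $m\ge6$ we have $q_{m-4}\ge5/3$, $q_{m-3}\ge5/2$, $q_{m-1}\le1$ and $q_m\le1/7$. The terms $k=m-4,m-3,m-1,m$ therefore contribute at least

$$s^{m-1}e_{m-2}\big(0.39\cdot\tfrac53+0.3\cdot\tfrac52-0.75-\tfrac{2.44}7\big)\ge0 .\qquad□$$

Put $D(t)=\int_t^\infty(s-t)^m|w(s)|\,ds$.

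**LEMMA 8.** *Let $\beta\in\{4,5\}$ or $\beta\ge6$, and let $x$ solve (1) with $T<\infty$. There is $\varepsilon>0$, possibly depending on $r$, such that $D(t+\varepsilon\rho(t))\ge\varepsilon D(t)$ for all $t\in[0,T)$.*

*Proof.* Suppose that the inequality fails at points $t=t(\varepsilon)$ for a sequence $\varepsilon\to0$. All $o(\cdot)$ below refer to this sequence. Since $D$ is continuous and positive on $[0,T)$, we have $t\to T$. Put

$$\rho=\rho(t),\qquad A=\rho^\beta,\qquad\delta=\varepsilon\rho,\qquad W=\int_t^{t+2\delta}|w|.$$

The integral $X=\int_{t+2\delta}^\infty(s-t)^m|w|$ satisfies $X\le2^mD(t+\delta)<2^m\varepsilon[(2\delta)^mW+X]$. Hence $W>0$ and

$$\int_{t+2\delta}^\infty\Big(\frac{s-t}\delta\Big)^m|w(s)|\,ds=o(W). \tag{11}$$

By (4), (6) and (11), $|x(t)|=(1+o(1))A$. Otherwise, along a subsequence, $|x|$ would exceed its values on $[t,t+2\delta]$ throughout a later and longer interval.

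Assume $x(t)>0$. By (4) and Taylor's formula, $|x'|\le CA/\rho$ on $[t-\rho,\infty)$. Thus $x>0$ on $[t-c\rho,t+c\rho]$, and $x=(1+o(1))A$ on $[t-2\delta,t+2\delta]$.

*Step 1: $h$ follows its lower envelope.* By (11),

$$\Phi_k(t-\delta)\ge c\,\delta^{k-1}W\quad(k\le m+1),\qquad \int_{t-\delta}^\infty\Phi_m^-=o(\delta^mW),$$

where a superscript minus denotes the negative part. Take $p$ from (10) with $u=t-\delta$. Then $p<t-c\rho$, and $\Phi_1(p)=0$ gives

$$\int_p^{t-\delta}w^-\ge cW. \tag{12}$$

In (9), replace $h$ on $[p,\infty)$ by $\max(h-\eta,L_p)$, divide by $\eta$, and let $\eta\downarrow0$. We get $\int_{\{h>L_p\}}\Phi_m\le0$. But $\Phi_m>0$ on $(p,t-\delta]$, and its integral over $[t-2\delta,t-\delta]$ is at least $c\delta^mW$. So $h(b)=L_p(b)$ for some $b\in[t-2\delta,t-\delta]$.

On $[p,b]$ we have $h(b)\le L_p\le h$. Hence replacing $h$ by $L_p$ on $[p,b]$ alone keeps it in $H$. Now (9) gives $h=L_p$ on $[p,b]$.

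*Step 2: the rise.* Let $v$ be the continuation of $x$ from $p$ with $v^{(m)}=L_p$. Then $v=x$ on $[p,b]$, and $v\le x$ afterwards. Since $x(p)\le0<x(b)$, we can define

$$p'=\inf\{u\in(p,b):x'(u)>0\}.$$

The function $x$ is nonincreasing on $[p,p']$. Each of $x,\dots,x^{(m)}$ has finitely many zeros on $[p,b]$, so Lemma 6 applies at points $u\downarrow p'$. Therefore Lemma 7 applies to $v(p'+\cdot)$.

Change time affinely so that $p'=0$ and the next zero of $v'$ is 1. From now on $\rho$, $\delta$ and $W$ are measured in the new unit of time, and $A$ is unchanged.

Since $v(2)\le v(0)\le0<v(b)$, we have $b<2$. Since $x(0)\le0$, we have $c\rho\le t\le2+2\delta$. Consequently

$$\delta=o(1),\qquad t+2\delta\le2+o(1).$$

Moreover $R\ge v(1)\ge v(b)=(1+o(1))A$. If $b<1$, then $v(1)\le x(1)\le(1+o(1))A$, and Lemma 7(ii) gives $(1-b)^2R=o(R)$. So in all cases

$$b':=\min(b,1)=1-o(1),\qquad A\le v(1)+o(R). \tag{13}$$

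Next we show that $\Lambda:=1-p\le C$. The function $V(s)=[v(p+\Lambda s)-v(0)]/R$ maps $[0,1]$ into itself. By the mean value theorem for differences, $|V^{(m)}|\le C$ at some point of $[0,\frac16]$ and at some point of $[\frac13,\frac12]$. Being convex and decreasing, $V^{(m)}$ is bounded by a constant on $[\frac12,1]$, and hence so is $V'$. If $\Lambda\ge2$, this gives $1=V(1)-V(1-1/\Lambda)\le C/\Lambda$, as claimed.

Since $x\ge v(0)$ on $[p,t-\delta]$, inequality (12) now yields

$$r'(|v(0)|)\ge cW. \tag{14}$$

*Step 3: the fall.* Let $\tilde v=v$ on $[0,1]$ and $\tilde v(1+s)=v(1)-Q(s)$ for $s\ge0$. Put $f=x-\tilde v$. Then $f=0$ on $[0,b']$. Also $f^{(m)}\ge0$, because $h\ge v^{(m)}$ and $v^{(m)}$ lies above its tangent. Let $1\le s\le2$.

If $\beta$ is an integer, then $|x^{(m+1)}|\le m!\,e_m=-\tilde v^{(m+1)}$. So (13) gives

$$f(1+s)\le2q_me_ms^{m+1}+o(e_1).$$

Otherwise $m\ge6$. By the integral form of Taylor's formula, $f(u)/(u-b')^{m-1}$ is nondecreasing. Since $x(3)\le A$, (13) gives $f(3)\le Q(2)+o(e_1)$. Hence

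$$f(1+s)\le(s/2)^{m-1}Q(2)+o(e_1).$$

In either case Lemma 7 shows that, for small $\varepsilon$,

$$x(1+s)\le v(1)-e_1/2\le v(0),\qquad |s-5/4|\le c .$$

Taking $c<1/8$, these points lie beyond $t+2\delta$. By (14) they contribute at least $cW$ to $\int|w|$, which contradicts (11). □

**THEOREM 2.** *Let $\beta\in\{4,5\}$ or $\beta\ge6$, and let $r$ be any cost. The solution of (1) has compact support if and only if (3) holds.*

*Proof.* Sufficiency is Theorem 1. Suppose that $T<\infty$, and let the constants depend on $r$. Put $t_0=0$ and $t_{k+1}=t_k+\varepsilon\rho(t_k)$. By Lemma 8, all $t_k$ are less than $T$, and

$$\varepsilon^kD(0)\le D(t_k)\le T^{m+1}r'(\rho(t_k)^\beta),\qquad\sum_k\rho(t_k)\le T/\varepsilon .$$

Let $k(u)$ be the number of indices with $\rho(t_k)>u$. Then $-\log r'(u^\beta)\le C(1+k(u))$ and $\int_0^1k(u)\,du\le T/\varepsilon$. Since $r(2a)\ge ar'(a)$, condition (3) follows. □

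**THEOREM 3.** *Let $1<\beta<3$. For every cost, the solutions of (1) and (2) satisfy $T\le C(\max|x|)^{1/\beta}$. Moreover, $\sup_rT<\infty$ in (1), and in (2) for each $Y$.*

*Proof.* Let $M=\max|x|$. Comparison with a fixed compactly supported admissible function gives $cM^{1/\beta}r(M/2)\le K_1r(K_2)$, with $K_1,K_2$ independent of $r$. So $M$ is bounded uniformly in $r$. By Lemma 4, it suffices to show that $|I_j|\le C\rho_j$.

Suppose not. For each $k$, cut an interval $I_j$ of length at least $2k^2\rho_j$ into $k$ equal parts, and take the part on which $\log\rho$ varies least. After shifting and scaling we get functions $x_k$ with costs $r_k$, for which every point of $[-k,k]$ is regular and $\rho$ lies in $[2^{-1/k},1]$ there.

Pass to a subsequence converging in $C^m_{\rm loc}(\mathbb R)$. In this proof $x$ denotes the limit, $h=x^{(m)}$, and $Z=\{|x|=1\}$. We have $|x|\le1$ and $|h|\le C_0$.

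*Step 1: a limiting multiplier.* Fix $t$, and let $d\mu_k=r_k'(x_k)\,ds/F_k(t)$ on $[t,\infty)$. Lemma 5 gives $F_k(t+u)\le Ce^{-cu}F_k(t)$ for $0\le u\le k-t$. By (6), for every fixed $\eta\in(0,1)$ and large $k$,

$$r_k'(\eta)\le C_\eta F_k(k)=o(F_k(t)).$$

So a subsequence of $\mu_k$ converges vaguely to a measure $\mu$ on $Z\cap[t,\infty)$. The measure $x\mu=|\mu|$ is a probability measure, with mass at most $Ce^{-cu}$ beyond $t+u$. In particular, $Z$ meets every interval of some fixed length.

Let $y$ be a continuation of $x$ from $t$. Continue $x_k$ from $t$ to $t+N$, taking as $m$th derivative the median of $y^{(m)}$ and the two envelopes of $x_k^{(m)}$. Then stop by Lemma 2 with $B=CN^\beta$, and call the result $y_k$.

By regularity, only a bounded part of the past affects these envelopes on $[t,t+N]$, uniformly in $k$. So $y_k\to y$ uniformly there. The stopping piece has length and height polynomial in $N$. By (5), $\int y_k\,d\mu_k\ge1$. Letting $k\to\infty$ and then $N\to\infty$, we obtain

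$$\int y\,d\mu\ge1=\int x\,d\mu . \tag{15}$$

This construction also excludes $x\equiv1$. In that case continue $x_k$ from 0 by its lower envelope. Then $y_k\le x_k$ on $[0,1]$, so this interval can be dropped from (5). The limit is $\int(1-cs^\beta)\,d\mu\ge1$ for a probability measure $\mu$ on $[1,\infty)$, which is false. Likewise $x\not\equiv-1$.

Hence $Z$ has a gap, that is, a complementary interval. Let $(a,b)$ be any gap; it is bounded. The measures $\mu_k$ put vanishing mass on its compact parts, so the same $\mu$ serves for all $t\in(a,b)$.

Let $y$ continue $x$ from $a$. The median of $y^{(m)},L_t,U_t$ defines a continuation from $t$, whose $m$th derivative differs from $y^{(m)}$ by at most $2(t-a)^\alpha$. Letting $t\downarrow a$, we see that (15) holds for all continuations from $a$. Equality holds whenever $|y|\le1$.

*Step 2: $m=1$.* Say $x(a)=1$. Since $x'(a)=0$, the constant 1 is a continuation, and (15) gives $\mu\ge0$. The continuation with $y'=L_a$ is less than 1 on $(a,\infty)$, contradicting (15).

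*Step 3: $m=2$, $\alpha<1$.* Define $\Phi_k$ as in (8), with $\mu$ in place of $\nu$. For $z\in Z$ with $z\ge a$ we have $x'(z)=0$. So the reflection $y(u)=x(z-|u-z|)$ is a continuation from $a$, bounded by 1. Its second derivative $g$ therefore minimizes $\int_a^\infty\Phi_2g$ among the continuations of $h$ from $a$. So does $h$ itself.

Let $z\ge b$ and $a<t<z$. For $s\le t$ and $u>z$,

$$|g(u)-h(s)|\le|2z-u-s|^\alpha<(u-s)^\alpha .$$

Hence $L_t<g<U_t$ on $(z,\infty)$. Compare $g$ with $\min(g+\eta,U_t)$ and $\max(g-\eta,L_t)$ on $[t,\infty)$, and let $\eta\downarrow0$. This gives $|\Phi_3(z)|\le\int_t^z|\Phi_2|$. Letting $t\uparrow z$, we conclude that $\Phi_3=0$ on $Z\cap[b,\infty)$.

On each gap to the right of $b$, the function $\Phi_3$ is a quadratic vanishing at both ends. So $\Phi_2$ has opposite values at the ends. If they are nonzero, the right end is an isolated zero of $\Phi_3$, so it starts another gap, and so on forever. This is impossible, because $\Phi_2$ is continuous and tends to zero. Thus $\Phi_3=0$ on $[b,\infty)$, and $\mu=x(b)\delta_b$.

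Now $\Phi_2$ has a strict sign on $(a,b)$. So on $[a,b]$ either all minimizers equal $L_a$ or all equal $U_a$. Apply this to $h$ and to its reflection at $a$. We find that $h$ is locally even about the left end of every gap. On every gap it is either strictly decreasing and strictly convex, or strictly increasing and strictly concave.

Since $\int_a^bh=0$, we have $h(b)\ne0$, so $b$ starts another gap. But reflection at $b$ reverses monotonicity and preserves convexity or concavity. This is a contradiction. □

The next construction combines the exponential Euler splines of Schoenberg (1973) with the Korneichuk–Stechkin extremal function (Korneichuk (1991), Chapter 7). Bagdasarov (1998) uses splines of the latter kind in Kolmogorov inequalities for Hölder classes.

**LEMMA 9.** *For every $\beta\ge3$ there is a periodic $x\in\Sigma$ on $[0,\infty)$, with $A=\max|x|>0$, that has the following property. No $y\in\Sigma$ with $|y|\le A$ and $y^{(j)}(0)=x^{(j)}(0)$, $j\le m$, has compact support.*

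*Proof.* For $\beta=3$ take the Euler spline with $x'(j)=0$, $x(j)=(-1)^jA$, and $x'''=(-1)^j$ on $(j,j+1)$. Equal initial data give $y(1)\le-A$, with equality only if $y=x$ on $[0,1]$. By induction $y=x$.

Let $\beta>3$, so that $m\ge3$, and let $-1\le\lambda<0$. A function with $f(t+1)=\lambda f(t)$ has exactly one primitive with the same property. Put $\Psi_1=\lambda^j/(1-\lambda)$ on $(j-1,j)$, and let $\Psi_{k+1}$ be this primitive of $-\Psi_k$. For $\lambda>-1$,

$$\Psi_k(t)=\sum_{j>t}\lambda^j\frac{(j-t)^{k-1}}{(k-1)!}.$$

By induction, $\Psi_k>0$ on an interval $(\sigma_k-1,\sigma_k)$, where $\sigma_1=0$ and $\sigma_{k+1}$ is the only zero of $\Psi_{k+1}$ in $(\sigma_k-1,\sigma_k)$. The number $\sigma=\sigma_{m+1}$ is continuous in $\lambda$. It equals $-m/2$ at $\lambda=-1$, by symmetry. It tends to 0 as $\lambda\to0$, since $\Psi_k\to(-t)^{k-1}/(k-1)!$ on $(-1,0)$.

On $[\sigma-1,\sigma]$ the function $\Psi_{m+1}$ first increases and then decreases, strictly. Let $t^*$ be the other point of this interval at the level of $t$. Define $h$ by

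$$h(\sigma-1)=\tfrac12,\qquad h'(t)=-\alpha|t-t^*|^{\alpha-1}.$$

For $d\le1$, the set where $|t-t^*|<d$ has measure $d$. Hence $\int_E|h'|\le|E|^\alpha$ for every interval $E$, with equality when $E$ has ends $t,t^*$. In particular $h(\sigma)=-1/2$.

Extend $h$ by $h(t+1)=-h(t)$. It is monotone between consecutive extrema $\pm1/2$, so $h\in H$ on $\mathbb R$. Integration over the levels of $\Psi_{m+1}$ shows that $h$ minimizes $\int\Psi_mg$ over $g\in H$ on each interval $[\sigma+i-1,\sigma+i]$.

Let $x$ be the antiperiodic $m$-fold primitive of $h$. Put $\xi_m=\sigma-1$. Inductively, $x^{(j)}$ is strictly decreasing on $(\xi_j,\xi_j+1)$, and we let $\xi_{j-1}$ be its zero there. Then $x$ has its maximum at $\xi_0$. By Scheffé's lemma $h$ depends continuously on $\lambda$, and hence so does $\xi_0$.

At $\lambda=-1$ each zero is a midpoint, so $\xi_0=-1$. For every $\lambda$, integration by parts gives

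$$x^{(m-2)}(\sigma)=\frac12\int_0^1\Big(\frac12-s\Big)h(\sigma-1+s)\,ds\ge c ,$$

because $h\in H$ decreases from $1/2$ to $-1/2$. Now $x^{(m-2)}$ is positive exactly on $(\xi_{m-3}-1,\xi_{m-3})+2\mathbb Z$, its derivative is bounded by 1, and $\sigma-1<\xi_{m-3}<\sigma+2$. Therefore $\xi_0\ge\xi_{m-3}\ge\sigma+c$, which is positive for $\lambda$ near 0.

So we can choose $\lambda\in(-1,0)$ with $\xi_0=0$. Then $x(j)=(-1)^jA$. If $y\in\Sigma$ on $[\sigma,\infty)$ has the initial data of $x$ at $\sigma$, then

$$\sum_{j>\sigma}|\lambda|^j\big[(-1)^jy(j)-A\big]=\int_\sigma^\infty\Psi_m\,(y^{(m)}-h)\,dt\ge0 .$$

If also $|y|\le A$, then $|y(j)|=A$ for all $j>\sigma$. It remains to move $\sigma$ to the origin. □

**THEOREM 4.** *For every real $\beta\ge3$ there is $Y$ such that $\sup_rT=\infty$ in problem (2).*

*Proof.* Take $x$ and $A$ from Lemma 9, and let $Y$ be the initial data of $x$. Consider the costs $r_\kappa(a)=(|a|-A)_+^2+\kappa a^2$ with $\kappa\downarrow0$. Suppose that the supports of the solutions stay bounded. Then a subsequence converges to a compactly supported admissible $y$, which minimizes $J(z)=\int(|z|-A)_+^2$ over compactly supported admissible $z$.

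By Lemma 2 there is a compactly supported $z_0$ with data $Y$ and $2z_0\in\Sigma$. The $m$th derivative of $\chi(t/N)x(t)$ has Hölder constant at most $1+O(N^{-\alpha})$. Hence, for $0<\eta<1$ and large $N$, the function

$$z=(1-\eta)\chi(t/N)x+\eta z_0$$

is admissible. It satisfies $J(z)\le\eta^2\int z_0^2$. So $J(y)=0$, contradicting Lemma 9. □

## 4. APPLICATIONS TO OPTIMAL CONTROL WITH A FLAT COST

For $\gamma>0$ put

$$r_\gamma(a)=\int_0^{|a|}\exp(-u^{-\gamma})\,du .$$

This cost is of class $C^\infty$. It satisfies (3) exactly when $\beta\gamma<1$.

**THEOREM 5.** *Let $\beta\in\{3,4,5\}$ or $\beta\ge6$. The solution of (1) with $r=r_\gamma$ has compact support if and only if $\beta\gamma<1$.*

*Proof.* By Theorems 1 and 2, it remains to show that $\beta=3$ and $T<\infty$ imply $\gamma<1/3$. Constants may now depend on $\gamma$. We use the notation (8). By (9), $x'''=-1$ almost everywhere on $\{\Phi_3>0\}$. Since $\int t^2w=0$, the function $x$ has a zero in $(0,T)$.

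Let $z$ be any such zero, and let $M=\max_{s\ge z}|x(s)|$ be attained at $t>z$. Assume $x(t)=M$, and put $a=\max_{s\ge t}(-x(s))\ge0$. Since $x$ is Lipschitz, $w\ge c\,r'(M)$ on $[t-d,t+d]$, where $d=cM^{1+\gamma}\le1$. We claim that

$$r'(a)\ge c\,d^3r'(M). \tag{16}$$

Suppose first that $\Phi_k(t)\le0$ for some $k\le3$. Comparing the positive and negative parts of that integral gives $c\,d^kr'(M)\le T^kr'(a)$, and (16) follows.

Otherwise take $p$ from (10) with $u=t$. The function $x(t+s)-x(t-s)$ vanishes at $s=0$ together with its first two derivatives. Its third derivative is nonpositive on $[0,t-p]$. Thus $x(t-s)\ge x(t+s)\ge-a$ there. Since $p<t-d$ and $\int_p^tw=-\Phi_1(t)<0$, we get $c\,d\,r'(M)\le Tr'(a)$. This proves (16).

In particular $a>0$, so the first zero of $x$ after $t$ lies in $(0,T)$. The maximum of $|x|$ beyond that zero is at least $a$. Repeating the argument, we obtain zeros $z_k$ and maxima $M_k$. By (4) and (16),

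$$z_{k+1}-z_k\ge cM_k^{1/3},\qquad M_{k+1}^{-\gamma}\le M_k^{-\gamma}+C\log(2+M_k^{-\gamma}).$$

Hence $M_k^{-\gamma}\le Ck\log k$ for $k\ge2$, and

$$T\ge c\sum_{k\ge2}(k\log k)^{-1/(3\gamma)} .$$

The series converges only if $\gamma<1/3$. □

**Remark 1.** For integer $\beta=n$, the restriction to $[0,\infty)$ of the solution of (1) solves (2) with its own initial data. Take $n\ge3$ and $\gamma\ge1/n$. Then the problem

$$\int_0^\infty r_\gamma(x)\,dt\to\inf,\qquad x^{(n)}=u,\quad|u|\le1,$$

has an optimal trajectory that never reaches the origin. It meets every assumption of the Zelikin–Borisov theorem except A3. So for chains of integrators the conclusion fails in exactly the dimensions in which Leonov observed that A3 fails.

**Remark 2.** We do not decide whether (3) is necessary for general costs when $\beta=3$, or when $\beta\in(3,6)$ is not an integer. For those non-integer orders Theorem 4 excludes a uniform bound, but we have not produced a single cost with $T=\infty$.

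## REFERENCES

BAGDASAROV, S.K. (1998), *Chebyshev Splines and Kolmogorov Inequalities*, Birkhäuser, Basel.

DONOHO, D.L. (1994), Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, **99**, 145–170.

FULLER, A.T. (1960), Relay control systems optimized for various performance criteria. In: *Proceedings of the First IFAC Congress*, Moscow.

KORNEICHUK, N.P. (1991), *Exact Constants in Approximation Theory*, Cambridge University Press.

KOROSTELEV, A.P. (1993), An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.*, **38**, No. 4, 875–882.

LEONOV, S.L. (1995), On the solution of an optimal recovery problem and its applications in nonparametric statistics. WIAS Preprint No. 202, Berlin.

MAGARIL-IL'YAEV, G.G.; TIKHOMIROV, V.M. (1997), Kolmogorov-type inequalities for derivatives. *Sb. Math.*, **188**, No. 12, 1799–1832.

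MALLET-PARET, J.; SMITH, H.L. (1990), The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations*, **2**, 367–421.

McSHANE, E.J. (1934), Extension of range of functions. *Bull. Amer. Math. Soc.*, **40**, 837–842.

SCHOENBERG, I.J. (1973), *Cardinal Spline Interpolation*, SIAM, Philadelphia.

WIDMAN, K.-O. (1971), Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, **5**, 299–308.

ZELIKIN, M.I. (2002), Chattering on optimal trajectories of Hölder problems. *Sb. Math.*, **193**, No. 5, 669–683.

ZELIKIN, M.I.; BORISOV, V.F. (1991), Chattering regimes in optimal control problems. *Trudy Mat. Inst. Steklov.*, **197**, 85–166 (in Russian).
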